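\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\clm}{claim}
\DeclareMathOperator{\tbl}{table}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Mom}{\mathcal{M}}
\newcommand{\mommat}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathrm{id}}

\title[Dimension-free atom counts for sparse moments]{Dimension-free atom counts and flat extensions in moment problems with correlative sparsity}
\author{Claude}
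\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many atoms are needed to represent a vector of correlatively sparse moments on the cube. The classical bound grows linearly with the number of cliques. We prove that, if the cliques have the running intersection property and the vector lies at distance $\varepsilon$ from the boundary of the set of moment vectors, then the number of atoms can be bounded independently of the number of variables. When cliques overlap in at most $s$ variables, $O(\varepsilon^{-(s+1)/2})$ atoms suffice. If each variable lies in a bounded number of distinct overlaps, the worst case is $\varepsilon^{-\max\{1,s/2\}}$ up to logarithmic factors. We also determine, again up to logarithms, the worst-case order and ranks of a flat extension: they are $\varepsilon^{-1/2}$ and $\varepsilon^{-s/2}$. Examples show that the running intersection property and the product structure of the cube are both needed.
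\end{abstract}

\maketitle

\section{Introduction}

Minimizers of a polynomial optimization problem are extracted from a moment relaxation by writing its solution as the moments of an atomic measure. In relaxations that exploit correlative sparsity \cite{Waki,Lasserre}, the only available moments are those of monomials supported on one of several small sets of variables, called cliques. Fantuzzi and Fuentes \cite{FF} isolated the resulting truncated moment problem and solved it under flat rank conditions and the running intersection property. Their representing measures have at least as many atoms as the largest rank of a clique moment matrix, and are in general not unique. They construct one with the largest possible support, and propose linear programming as a way to look for smaller ones.

How small can the support be? Sparse relaxations are useful because the size of each moment matrix depends on one clique and not on the total number of variables. We ask whether the number of atoms has the same property. Counting parameters does not rule this out, since each atom gains a coordinate whenever a variable is added. On the other hand, all cliques must share the same weights, and the coordinates chosen in one clique constrain those of its neighbors. We show that the answer is positive away from the boundary of the set of moment vectors, and that the growth near the boundary is governed by the size of the clique overlaps. The statements are in Section~\ref{ss:results}, and Section~\ref{ss:previous} compares them with the literature.

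\subsection{Correlatively sparse moments on the cube}
Let $K=[-1,1]^n$, and let the cliques $\Delta_1,\ldots,\Delta_m$ cover $[n]=\{1,\ldots,n\}$. We call the sets
\[
S_i:=\Delta_i\cap(\Delta_1\cup\cdots\cup\Delta_{i-1})
\]
the \emph{overlaps}. The running intersection property reads
\begin{equation}\label{e:rip}\tag{RIP}
\text{for every } i>1 \text{ there is } i'<i \text{ with } S_i\subseteq\Delta_{i'}.
\end{equation}
Fix a degree $d\geq1$, and let $\Ex_d$ be the set of multi-indices $\alpha\in\mathbb{N}^n$ of degree at most $d$ whose support lies in a clique. The vectors $\vec y=(\int \vec x^\alpha\,d\mu)_{\alpha\in\Ex_d}$, where $\mu$ ranges over the probability measures on $K$, form a compact convex set $\Mom$. For $\vec y\in\Mom$, let $r(\vec y)$ be the least number of atoms in a representing measure on $K$. We say that $\vec y$ has \emph{margin} $\varepsilon\in(0,1]$ if
\[
\{\vec z\in\mathbb{R}^{\Ex_d}:\ z_{\vec 0}=1,\ \|\vec z-\vec y\|_\infty\leq\varepsilon\}\subseteq\Mom .
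\]
In other words, the moment problem remains solvable when all nonconstant moments are changed by up to $\varepsilon$.

For a subset $A$ of a clique, $\mommat^\omega_A$ denotes the moment matrix indexed by the monomials in $\vec x_A$ of degree at most $\omega$. A \emph{flat extension of $\vec y$ of order $\omega$}, where $2\omega\geq d$, is a vector $\tilde{\vec y}\in\mathbb{R}^{\Ex_{2\omega}}$ with three properties: it agrees with $\vec y$ on $\Ex_d$; its clique moment matrices and clique localizing matrices for the constraints $1-x_j^2\geq0$ are positive semidefinite; and
\begin{equation}\label{e:flat}
\rank\mommat^{\omega}_A(\tilde{\vec y})=\rank\mommat^{\omega-1}_A(\tilde{\vec y})
\quad\text{whenever $A$ is a clique or an overlap.}
\end{equation}
By \cite[Theorem~1.1]{FF}, under \eqref{e:rip} every such $\tilde{\vec y}$ has a finitely atomic representing measure on $K$.

\subsection{Main results}\label{ss:results}
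Throughout, $k$, $s$ and $\ell$ are positive integers, with $s\leq k$, such that every clique has at most $k$ elements, every overlap has at most $s$ elements, and every variable lies in at most $\ell$ \emph{distinct} overlaps. For instance, one can take $\ell=s$ for banded covers. One can take $\ell=1$ for the covers of control problems on scenario trees, whose overlaps are the state vectors, no matter how much the tree branches. The letters $c$ and $C$ denote positive constants that depend only on $k$ and $d$, and may change from line to line. Set
\[
R_s(\varepsilon):=
\begin{cases}
\varepsilon^{-1}&\text{if } s=1,\\
\varepsilon^{-1}\log^2(2/\varepsilon)&\text{if } s=2,\\
\varepsilon^{-s/2}&\text{if } s\geq3.
\end{cases}
\]

\begin{theorem}\label{t:atoms}
Assume \eqref{e:rip}. If $\vec y$ has margin $\varepsilon$, then
\[
r(\vec y)\leq C\min\big\{\varepsilon^{-(s+1)/2},\ \ell R_s(\varepsilon)\big\}.
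\]
\end{theorem}

Neither $n$ nor $m$ appears in this bound, and the moments are matched exactly. One consequence is a version of Tchakaloff's theorem in which the number of nodes does not depend on the dimension.

\begin{corollary}\label{c:cubature}
Assume \eqref{e:rip} and let $0<\lambda<1$. Let $\mu$ be a probability measure on $K$ each of whose clique marginals is at least $\lambda$ times the uniform probability measure. Then $\mu$ has a cubature rule with positive weights and at most $C\lambda^{-(s+1)/2}$ nodes in $K$ that is exact for all monomials with exponent in $\Ex_d$.
\end{corollary}

\begin{proof}
Subtract $\lambda$ times the uniform measure from each clique marginal and normalize. The resulting measures agree on the clique intersections, so they can be glued (see Section~\ref{ss:tree}). The moment vector of $\mu$ is therefore $(1-\lambda)\vec y'+\lambda\bar{\vec y}$, where $\vec y'\in\Mom$ and $\bar{\vec y}$ lists the moments of the uniform measure on $K$. By Lemma~\ref{l:local} below, $\bar{\vec y}$ has margin $c$. By convexity, the moment vector of $\mu$ has margin $c\lambda$, and Theorem~\ref{t:atoms} applies.
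\end{proof}

For example, let $\mu$ have density proportional to $\exp(-\sum_i f_i(\vec x_{\Delta_i}))$ with $|f_i|\leq B$, and let each variable lie in at most $D$ cliques. Conditioning on the variables outside a clique shows that one can take $\lambda=e^{-2BDk}$.

Our second result says that the rank test of \cite{FF} can certify every vector with a given margin at an order that does not depend on $n$.

\begin{theorem}\label{t:flat}
Assume \eqref{e:rip}. If $\vec y$ has margin $\varepsilon$, then it has a flat extension of order at most $C\varepsilon^{-1/2}$ in which all ranks in \eqref{e:flat} are at most $C\varepsilon^{-s/2}$.
\end{theorem}

The third result gives the matching lower bounds. It applies already to quadratic moments.

\begin{theorem}\label{t:lower}
Let $d\geq2$ and $s\geq1$, and let $\varepsilon>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] For the cliques $\{1,2\},\ldots,\{n-1,n\}$ with $n\geq1/\varepsilon$, some vector $\vec y$ with margin $\varepsilon$ has $r(\vec y)\geq c/\varepsilon$.
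\item[(b)] There are a cover satisfying \eqref{e:rip}, with cliques of size $k=9s+1$, overlaps of size at most $s$ and $\ell=1$, and a vector $\vec y$ with margin $\varepsilon$, such that
\[
r(\vec y)\geq Q:=c\,\varepsilon^{-s/2}\log^{-C}(1/\varepsilon).
\]
Moreover, every flat extension of $\vec y$ has order at least $Q^{1/s}$ and has an overlap moment matrix of rank at least $Q$.
\end{enumerate}
\end{theorem}

For $d\geq2$, these results settle the following. When $s=1$, the worst-case number of atoms is of exact order $1/\varepsilon$ for every $k\geq2$. For any fixed $s$, $\ell$ and $k\geq9s+1$, it is $\varepsilon^{-\max\{1,s/2\}}$ up to logarithmic factors. For $k\geq 9s+1$, both bounds in Theorem~\ref{t:flat} are sharp up to logarithmic factors, with no restriction on $\ell$. One case is left open: if $s\geq2$ and $\ell$ is unbounded, we only know that the optimal exponent for $r(\vec y)$ lies between $s/2$ and $(s+1)/2$. We have not tried to optimize the clique size $9s+1$.

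\subsection{Relation to previous work}\label{ss:previous}
The general bound on the number of atoms is Richter's \cite{Richter}. It gives $r(\vec y)\leq|\Ex_d|$, which is linear in the number of cliques. Refinements for dense moments, such as \cite{RS,dDK}, concern the worst case over all moment vectors. In the sparse setting this worst case does grow linearly with $n$, even for flat vectors of rank three (Section~\ref{ss:chain}), so some margin is necessary. Maurey's sampling argument \cite{Pisier} matches the moments up to an error $\varepsilon$ with $O(\varepsilon^{-2}\log|\Ex_d|)$ atoms, which still depends on $n$. The proof of Theorem~\ref{t:lower}(b) shows that this logarithm cannot be removed when $s\geq5$.

The results of \cite{Lasserre,NQTZ,FF} produce atoms from a sparse vector that is already flat, and Sun \cite{Sun} studies when atoms found in one clique extend to global minimizers. These works do not bound the number of atoms, or the order of a flat extension, for a general sparse vector. We know of two earlier situations with dimension-free bounds. For $d=2$ and $K=\mathbb{R}^n$, chordal matrix completion \cite{Grone,Dancis} gives a measure whose number of atoms is the largest clique rank. Theorem~\ref{t:lower} shows that the cube behaves very differently. For \emph{product} measures, one can let variables that never share a clique take the same values; compare Schulman's small sample spaces \cite{Schulman}. For arbitrary prescribed local probabilities, the sample spaces of Koller and Megiddo \cite{KM} may be as large as the number of constraints.

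Our proofs use several known tools. These are the rounding method of Beck and Fiala \cite{BF}, hierarchical hat functions \cite{BG}, and mean-preserving rounding to a grid, as in dual quantization \cite{PW}. Moving nodes to turn an approximate quadrature rule into an exact one is familiar from the theory of designs \cite{SZ}. The main new step is to combine rounding with dynamic programming and convex separation, so that errors do not accumulate along the clique tree. The construction behind Theorem~\ref{t:lower}(b) writes an interactive proof into a clique tree. The protocol is a variant of the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}. The idea that one random linear evaluation of a table allows any entry to be verified appears in \cite{Raz,CTY}.

\section{Preliminaries}
We collect some facts about clique trees, grids and rounding. Property \eqref{e:rip} is assumed in this section and the next.

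\subsection{The clique tree}\label{ss:tree}
Put $U_0=\varnothing$, $U_i=\Delta_1\cup\cdots\cup\Delta_i$ and $N_i=\Delta_i\setminus S_i$. The sets $N_i$ of `new' variables partition $[n]$. If $A$ lies in a clique, let $i(A)$ be the smallest index of a clique containing it. Then
\begin{equation}\label{e:new}
A\neq\varnothing\quad\Longrightarrow\quad A\cap N_{i(A)}\neq\varnothing,
\end{equation}
since otherwise $A\subseteq S_{i(A)}$ would lie in an earlier clique. For $i>1$ we call $\pa(i):=i(S_i)<i$ the \emph{parent} of $i$. This makes $[m]$ a tree rooted at $1$, in which cliques with equal overlaps have the same parent.

We use the following gluing result \cite{Vorobev}, \cite[Lemma~6.4]{Lasserre}. If probability measures on the cubes $[-1,1]^{\Delta_i}$ have equal marginals on all pairwise clique intersections, then they are the clique marginals of one probability measure on $K$.

\subsection{Grids and hat functions}
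For an integer $q\geq0$, let $G_q$ be the uniform grid in $[-1,1]$ with $2^q+1$ points, endpoints included. Fix a finest level $M\geq1$ and write $G=G_M$.

\begin{lemma}\label{l:grid}
Every $\vec y\in\Mom$ is within $d^34^{-M}$, in the maximum norm, of the moment vector of a probability measure on $G^n$.
\end{lemma}

\begin{proof}
Sample $\vec x$ from a representing measure. Round its coordinates independently to adjacent grid points, with probabilities that preserve their means. Given $\vec x$, the expected $a$-th power of the rounded $x_j$ is the piecewise linear interpolant of $x_j^a$. For $a\leq d$ this differs from $x_j^a$ by at most $d^24^{-M}$. A monomial is a product of at most $d$ such factors, each bounded by one.
\end{proof}

Let $\varnothing\neq J\subseteq S$ with $|S|\leq k$. For $0\leq q\leq M$ and $v\in G^{S\setminus J}\times G_q^J$, define a function on $G^S$ by
\begin{equation}\label{e:hats}
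h_{q,v}(\vec x_S)=\mathbf 1[\vec x_{S\setminus J}=v_{S\setminus J}]\prod_{j\in J}\max\{0,\,1-2^{q-1}|x_j-v_j|\}.
\end{equation}
For each $q$, these functions are nonnegative and sum to one. The next lemma says that a minimum of smooth functions has a short expansion in them, however many functions enter the minimum.

\begin{lemma}\label{l:expand}
Let $V$ be the pointwise minimum of finitely many polynomials $p(\vec x_S)$, each satisfying $|\partial_jp|\leq w$ and $|\partial_j^2p|\leq w$ on $[-1,1]^S$ for all $j\in J$. Then, on $G^S$,
\[
V=V_0(\vec x_{S\setminus J})+\sum_{q=0}^M\sum_v a_{q,v}h_{q,v}
\qquad\text{with}\qquad
\sum_v|a_{q,v}|\leq Cw\,2^{M|S\setminus J|}\,2^{q(|J|-2)}.
\]
\end{lemma}

\begin{proof}
The at most $C2^{M|S\setminus J|}$ values of $\vec x_{S\setminus J}$ can be treated separately, so assume $S=J$. After subtracting a constant $V_0$ we have $|V|\leq2kw$. Let $I_q^j$ be piecewise linear interpolation from $G_q$ in the variable $x_j$, and let $I_q=\prod_{j\in J}I^j_q$. On $G^J$ we have
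\[
V=I_0V+\sum_{q=1}^M I_q(V-I_{q-1}V).
\]
We may thus take $a_{0,v}=V(v)$ and $a_{q,v}=(V-I_{q-1}V)(v)$. The bound for $q=0$ is clear.

Let $q\geq1$ and $\zeta=2^{1-q}$, and consider the second differences of $V$ along a line of $G_q^J$ in direction $j$. Each is at most $w\zeta^2$, by comparison with the polynomial that attains the minimum at its center. Their sum telescopes to a difference of two first differences, so it is at least $-2w\zeta$. The sum of their absolute values is therefore at most $2\cdot2^qw\zeta^2+2w\zeta=6w\zeta$. At each point of $G_q^J$, the function $V-I^j_{q-1}V$ is either zero or $-\frac12$ times such a second difference. Summing over all lines, its norm in $\ell^1(G_q^J)$ is at most $Cw2^{q(|J|-2)}$. To conclude, observe that
\[
V-I_{q-1}V=\sum_{j\in J}\Big(\prod_{j'\in J,\ j'<j}I^{j'}_{q-1}\Big)(V-I^j_{q-1}V)
\]
and that each $I_{q-1}^{j'}$ has norm at most $2$ on $\ell^1(G_q^J)$.
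\end{proof}

\subsection{Rounding}
We need the Beck--Fiala theorem \cite{BF} in the following form. We include the usual proof.

\begin{lemma}\label{l:round}
Let $\rho_1,\ldots,\rho_r$ be probability measures on finite sets $X_1,\ldots,X_r$. Let $\Psi$ be a finite list of functions on their union with $\sum_{\psi\in\Psi}|\psi|\leq B$ pointwise, where $B>0$. Then there are points $\vec x^t\in X_t$ such that
\[
\Big|\sum_{t=1}^r\Big(\psi(\vec x^t)-\int\psi\,d\rho_t\Big)\Big|\leq2B\qquad\forall\psi\in\Psi.
\]
\end{lemma}

\begin{proof}
Call a pair $(t,\vec x)$ floating if $0<\rho_t(\vec x)<1$, and suppose there are $N>0$ such pairs. They involve at most $N/2$ indices $t$. Call $\psi$ active if the sum of $|\psi(\vec x)|$ over the floating pairs exceeds $2B$. Fewer than $N/2$ functions are active. Hence some nonzero variation of the floating masses preserves the total mass of every $\rho_t$ and the value of $\sum_t\int\psi\,d\rho_t$ for every active $\psi$. Follow it until a pair stops floating, and repeat until all measures are Dirac measures. The value of $\sum_t\int\psi\,d\rho_t$ is constant while $\psi$ is active. Afterwards it changes by at most $2B$ in total, because each remaining floating mass changes by at most one.
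\end{proof}

\section{Proof of Theorems~\ref{t:atoms} and~\ref{t:flat}}
We first show that vectors close to the uniform moments $\bar{\vec y}$ have exact representations with a bounded number of atoms (Section~\ref{ss:local}). We then approximate an arbitrary moment vector with few atoms (Section~\ref{ss:approx}). The margin allows the first result to absorb the error left by the second (Section~\ref{ss:conclude}).

\subsection{Vectors close to the uniform moments}\label{ss:local}

\begin{lemma}\label{l:local}
There is $c_0\in(0,1]$, depending only on $k$ and $d$, such that every $\vec z\in\mathbb{R}^{\Ex_d}$ with $z_{\vec 0}=1$ and $\|\vec z-\bar{\vec y}\|_\infty\leq c_0$ has a representing measure on $K$ with at most $r_0:=(d+1)^{k^2}$ atoms.
\end{lemma}

\begin{proof}
Number the variables so that those of $N_1$ come first, then those of $N_2$, and so on. For $j\in N_i$, let $B_j=\{j'\in\Delta_i:j'<j\}$. If a set $A$ lies in a clique and its largest element $j$ is in $N_i$, then $i(A)=i$ by \eqref{e:new}, so $A\subseteq B_j\cup\{j\}$. Give the variables colors $\chi(j)\in[k^2]$ in increasing order, avoiding at each step the colors of $B_j\cup\bigcup_{j'\in B_j}B_{j'}$. This set has fewer than $k^2$ elements. Variables in a common clique receive different colors.

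Let $P_0,\ldots,P_d$ be the Legendre polynomials, orthonormal for the uniform probability measure on $[-1,1]$, and put $P_\alpha=\prod_jP_{\alpha_j}(x_j)$. The $P_\alpha$ with $\alpha\in\Ex_d$ span the same space as the sparse monomials. Let $e_\alpha$ be the value on $P_\alpha$ of the linear functional $\vec x^\gamma\mapsto z_\gamma$. For $\alpha\neq\vec 0$ we have $|e_\alpha|\leq C\|\vec z-\bar{\vec y}\|_\infty$. It suffices to find a random vector $X\in K$ with at most $r_0$ values and $\mathbb{E}P_\alpha(X)=e_\alpha$ for all $\alpha\neq\vec 0$.

Let $t_1,\ldots,t_{k^2}$ be independent random variables distributed according to the Gauss--Legendre rule with $d+1$ nodes. They take values in $(-1,1)$ and have the uniform moments up to degree $2d+1$. Let $H_1,\ldots,H_d$ be the polynomials of degree less than $d$ with $\mathbb{E}[H_a(t_1)P_b'(t_1)]=\delta_{ab}$ for $1\leq a,b\leq d$. For $\alpha\neq\vec 0$ with $j=\max\supp\alpha$, set
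\[
\psi_\alpha=H_{\alpha_j}(t_{\chi(j)})\prod_{j'\in B_j}P_{\alpha_{j'}}(t_{\chi(j')}).
\]
Given parameters $\beta=(\beta_\alpha)_{\alpha\neq\vec 0}$, define $X^\beta$ by
\[
X_j^\beta=t_{\chi(j)}+\sum_{\alpha:\ \max\supp\alpha=j}\beta_\alpha\psi_\alpha .
\]

Fix $\gamma\in\Ex_d\setminus\{\vec 0\}$ and let $j^*=\max\supp\gamma$. Then $\mathbb{E}P_\gamma(X^0)=0$. The derivative of $\mathbb{E}P_\gamma(X^\beta)$ with respect to $\beta_\alpha$ at $\beta=0$ is $\mathbb{E}[\partial_jP_\gamma(X^0)\psi_\alpha]$, where $j=\max\supp\alpha$. It vanishes if $j\notin\supp\gamma$. It also vanishes if $j\in\supp\gamma\setminus\{j^*\}$: in that case $j\in B_{j^*}$, so $t_{\chi(j^*)}$ occurs only in the factor $P_{\gamma_{j^*}}(t_{\chi(j^*)})$, which has mean zero. If $j=j^*$, both supports lie in $B_j\cup\{j\}$, whose colors are distinct, and the expectation factorizes to $\delta_{\alpha\gamma}$. Moreover, $\mathbb{E}P_\gamma(X^\beta)$ is a polynomial of degree at most $d$ in at most $C$ of the parameters, with coefficients bounded by $C$. Thus
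\[
\mathbb{E}P_\gamma(X^\beta)=\beta_\gamma+\Theta_\gamma(\beta),
\qquad \|\Theta(\beta)\|_\infty\leq C\|\beta\|_\infty^2\quad\text{if }\|\beta\|_\infty\leq1.
\]
If $c_0$ is small, the map $\beta\mapsto e-\Theta(\beta)$ sends the cube $\|\beta\|_\infty\leq2\|e\|_\infty$ into itself, and $X^\beta\in K$ for all $\beta$ in that cube. Brouwer's theorem gives a fixed point, and the corresponding $X^\beta$ has the required moments.
\end{proof}

\subsection{Approximation with few atoms}\label{ss:approx}
The next result requires no margin.

\begin{proposition}\label{p:approx}
Let $\vec y\in\Mom$, $0<\eta\leq1$ and $r\geq C\min\{\eta^{-(s+1)/2},\ell R_s(\eta)\}$. Then $\vec y$ is within $\eta$, in the maximum norm, of the moment vector of an average of $r$ Dirac measures on $K$.
\end{proposition}

\begin{proof}
Let $M$ be the smallest positive integer with $d^34^{-M}\leq\eta/2$, so $2^M\leq C\eta^{-1/2}$. We fix the coordinates of the $r$ points one clique at a time. After each clique we choose a new conditional distribution for all remaining coordinates, which compensates for the rounding just made.

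\smallskip\noindent\emph{Step 1: the induction hypothesis.}
Let $\mathcal S$ be the set of distinct nonempty overlaps. We make one of two choices:
\begin{equation}\label{e:choices}
\text{(i)}\ \ J(S)=S\cap N_{i(S)}\ \ \forall S\in\mathcal S,
\qquad\quad
\text{(ii)}\ \ J(S)=S\ \ \forall S\in\mathcal S.
\end{equation}
In both cases $J(S)\neq\varnothing$, by \eqref{e:new}, and $S\setminus J(S)\subseteq U_{i(S)-1}$. Put
\[
\theta_{S,q}=2^{q(|J(S)|-2)/2},\qquad Z_S=\sum_{q=0}^M\theta_{S,q},\qquad\kappa_S=2^{M|S\setminus J(S)|}Z_S^2 .
\]
For $0\leq i\leq m$ and $\alpha\in\Ex_d\setminus\{\vec 0\}$, define the tolerance
\begin{equation}\label{e:tau}
\tau^i_\alpha=\frac\eta2+\frac{C_1}{r}\bigg(\mathbf 1[i(\supp\alpha)\leq i]+\sum_{\substack{S\in\mathcal S:\ i(S)\leq i\\ J(S)\cap\supp\alpha\neq\varnothing}}\kappa_S\bigg),
\end{equation}
where $C_1$ is a large constant depending only on $k$ and $d$. We prove the following by induction.

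\begin{quote}
$(\mathrm H_i)$ There are points $\vec u^1,\ldots,\vec u^r\in G^{U_i}$ and probability measures $\rho_t$ on $X_t=\{\vec x\in G^n:\vec x_{U_i}=\vec u^t\}$ such that the moments $\vec z$ of $\frac1r\sum_t\rho_t$ satisfy $|z_\alpha-y_\alpha|\leq\tau^i_\alpha$ for all $\alpha\neq\vec 0$.
\end{quote}

\noindent Statement $(\mathrm H_0)$ is Lemma~\ref{l:grid}. Assume $(\mathrm H_{i-1})$, with sets $X_t$ and measures $\rho_t$.

\smallskip\noindent\emph{Step 2: rounding clique $i$.}
Let $\Psi$ list the monomials $\vec x^\alpha$ with $\alpha\neq\vec 0$ and $i(\supp\alpha)=i$, together with the functions $Z_S^{-1}\theta_{S,q}h^S_{q,v}$ for all $S\in\mathcal S$ with $i(S)=i$. Here $h^S_{q,v}$ are the functions \eqref{e:hats} for $J=J(S)$. There are at most $2^k$ such sets $S$, and the listed functions belonging to each of them sum to one. Hence $\sum_{\psi\in\Psi}|\psi|\leq C$. Let $\vec x^t\in X_t$ be the points given by Lemma~\ref{l:round}, and write
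\[
D(\psi)=\sum_{t=1}^r\Big(\psi(\vec x^t)-\int\psi\,d\rho_t\Big).
\]
Then $D$ is linear and vanishes on functions of $\vec x_{U_{i-1}}$. For the monomials and sets just listed,
\begin{equation}\label{e:disc}
|D(\vec x^\alpha)|\leq C,\qquad |D(h^S_{q,v})|\leq CZ_S/\theta_{S,q}.
\end{equation}
We will show that $(\mathrm H_i)$ holds with the points $\vec x^t_{U_i}$.

\smallskip\noindent\emph{Step 3: dynamic programming.}
Take any polynomial $f=\sum_{\alpha\in\Ex_d\setminus\{\vec 0\}}f_\alpha\vec x^\alpha$. For $a\in[m]$, let $f^{(a)}$ be the sum of its terms with $i(\supp\alpha)=a$. Let $F_a(\vec x_{U_a})$ be the minimum of $f$ over the grid values of the variables outside $U_a$. Define, from the leaves of the clique tree upwards,
\[
W_a(\vec x_{\Delta_a})=f^{(a)}+\sum_{b:\ \pa(b)=a}V_b(\vec x_{S_b}),
\qquad
V_a(\vec x_{S_a})=\min_{\vec x_{N_a}\in G^{N_a}}W_a .
\]
Backward induction on $a$ gives
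\[
F_a=\sum_{b\leq a}f^{(b)}+\sum_{b:\ \pa(b)\leq a<b}V_b,
\]
because the summands that do not occur in $W_a$ depend only on $\vec x_{U_{a-1}}$. For the same reason,
\[
D(F_i)=D(W_i)=D(f^{(i)})+\sum_{S\in\mathcal S:\ i(S)=i}D(V^S),
\qquad\text{where } V^S:=\sum_{b:\ S_b=S}V_b .
\]
(Children with an empty overlap contribute constants.) The subtrees rooted at different children of $i$ are disjoint. Unfolding the recursion therefore shows that $V^S$ is a minimum of finitely many polynomials in $\vec x_S$, each obtained from a subset of the terms of $f$ by fixing the other variables at grid values. Lemma~\ref{l:expand} thus applies to $V^S$ with
\[
w=w_S:=d^2\sum_{\alpha:\ J(S)\cap\supp\alpha\neq\varnothing}|f_\alpha|.
\]
The term $V_0$ in that lemma depends only on $\vec x_{U_{i-1}}$. By \eqref{e:disc},
\[
|D(V^S)|\leq Cw_S\,2^{M|S\setminus J(S)|}\sum_{q=0}^M\theta_{S,q}^2\frac{Z_S}{\theta_{S,q}}=Cw_S\kappa_S .
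\]
Also, $|D(f^{(i)})|$ is at most $C$ times the sum of the absolute values of the coefficients of $f^{(i)}$. For $C_1$ large enough, comparison with \eqref{e:tau} gives
\[
\frac1rD(F_i)\leq\sum_{\alpha}(\tau_\alpha^i-\tau_\alpha^{i-1})|f_\alpha|.
\]
Since $F_i\leq f$ on $G^n$, hypothesis $(\mathrm H_{i-1})$ now yields
\begin{equation}\label{e:support}
\frac1r\sum_{t=1}^rF_i(\vec x^t_{U_i})
\leq\frac1r\sum_{t=1}^r\int f\,d\rho_t+\frac1rD(F_i)
\leq\sum_\alpha f_\alpha y_\alpha+\sum_\alpha\tau^i_\alpha|f_\alpha|.
\end{equation}

\smallskip\noindent\emph{Step 4: separation.}
Let $\mathcal C$ be the set of vectors of nonconstant moments of the measures $\frac1r\sum_t\rho_t'$, where each $\rho'_t$ is a probability measure on $\{\vec x\in G^n:\vec x_{U_i}=\vec x^t_{U_i}\}$. The left side of \eqref{e:support} is the minimum of $\sum_\alpha f_\alpha z_\alpha$ over $\mathcal C$. The right side is its maximum over the box $|z_\alpha-y_\alpha|\leq\tau_\alpha^i$. The points $\vec x^t$ were chosen before $f$, so \eqref{e:support} holds for every $f$. These two compact convex sets therefore cannot be strictly separated, and they intersect. This proves $(\mathrm H_i)$.

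\smallskip\noindent\emph{Step 5: the final error.}
The measures in $(\mathrm H_m)$ are Dirac measures, so it remains to check that $\tau^m_\alpha\leq\eta$. We have $Z_S^2\leq C$ if $|J(S)|=1$, $Z_S^2=(M+1)^2$ if $|J(S)|=2$, and $Z_S^2\leq C2^{M(|J(S)|-2)}$ otherwise.

With choice (i) in \eqref{e:choices}, this gives $\kappa_S\leq C2^{M(s-1)}\leq C\eta^{-(s-1)/2}$. A variable of $N_a$ belongs to $J(S)$ only if $S\subseteq\Delta_a$, so the sum in \eqref{e:tau} has at most $d2^k$ terms. Hence $r\geq C\eta^{-(s+1)/2}$ suffices. With choice (ii), we have $\kappa_S\leq C\eta R_s(\eta)$ and the sum has at most $d\ell$ terms. Hence $r\geq C\ell R_s(\eta)$ suffices too.
\end{proof}

\subsection{Exact representation}\label{ss:conclude}
Let $\vec y$ have margin $\varepsilon$. Since $\|\vec y-\bar{\vec y}\|_\infty\leq2$, the vector $\vec y'=\vec y+\frac\varepsilon2(\vec y-\bar{\vec y})$ is in $\Mom$. We have $\vec y=(1-\lambda)\vec y'+\lambda\bar{\vec y}$ with $\lambda=\varepsilon/(2+\varepsilon)\geq\varepsilon/3$. Set $\eta=c_0\lambda$. Suppose $\nu$ is a probability measure on $K$ whose moments $\vec z$ are within $\eta$ of $\vec y'$. By Lemma~\ref{l:local}, the vector $\bar{\vec y}+\frac{1-\lambda}{\lambda}(\vec y'-\vec z)$ has a representing measure $\nu_0$ on $K$ with at most $r_0$ atoms. Then
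\begin{equation}\label{e:mix}
(1-\lambda)\nu+\lambda\nu_0
\end{equation}
represents $\vec y$ exactly. Taking $\nu$ from Proposition~\ref{p:approx} proves Theorem~\ref{t:atoms}.

For Theorem~\ref{t:flat}, use Lemma~\ref{l:grid} with $2^M\leq C\varepsilon^{-1/2}$ to find a measure on $G^n$ whose moments are within $\eta$ of $\vec y'$. By Carath\'eodory's theorem, each of its clique marginals can be replaced with a measure on the grid that has at most $C2^{Ms}$ atoms, the same moments up to degree $d$, and the same marginals on all sets of at most $s$ variables. Since $\Delta_i\cap\Delta_{i'}\subseteq S_i$ for $i'<i$, the new measures can be glued into a measure $\nu$.

With this $\nu$, each clique marginal of \eqref{e:mix} has at most $C2^{Ms}+r_0\leq C\varepsilon^{-s/2}$ atoms. Each coordinate takes at most $L=2^M+1+r_0$ values. For a subset $A$ of a clique, polynomials in $\vec x_A$ of degree at most $k(L-1)$ therefore interpolate any function on the atoms of the $A$-marginal. From that order on, the rank of its moment matrix equals its number of atoms. The moments of \eqref{e:mix} are thus a flat extension of order $\max\{d,kL\}\leq C\varepsilon^{-1/2}$, with ranks at most $C\varepsilon^{-s/2}$. This proves Theorem~\ref{t:flat}.

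\section{Proof of Theorem~\ref{t:lower}}
Let $\mu$ be a probability measure on $K$ with moments $\vec y'$, and let $\lambda=\varepsilon/c_0$. By Lemma~\ref{l:local}, the vector $\vec y=(1-\lambda)\vec y'+\lambda\bar{\vec y}$ has margin $\varepsilon$. It is within $\eta:=2\varepsilon/c_0$ of $\vec y'$. It therefore suffices to construct measures $\mu$ whose sparse moments of degree at most two cannot be approximated within $\eta$ using few atoms. Throughout this section, $\eta\leq\frac14$ and $\nu$ is a finitely atomic probability measure on $K$ that achieves such an approximation.

\subsection{A chain}\label{ss:chain}
Take the cliques $\{i,i+1\}$. Let $\mu$ be uniform on the $n-1$ points $(1,\ldots,1,-1,\ldots,-1)$ in which both signs occur. Then
\[
\int(1-x_1)\,d\nu\leq\eta,\qquad\int(1+x_n)\,d\nu\leq\eta,\qquad\int(1-x_ix_{i+1})\,d\nu\leq\frac2{n-1}+\eta .
\]
All integrands are nonnegative on $K$. By the first two inequalities, the atoms with $x_1>0\geq x_n$ have total weight at least $1-2\eta$. Each of them satisfies $x_ix_{i+1}\leq0$ for some $i$, so its weight is at most $2/(n-1)+\eta$. Hence $\nu$ has at least
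\[
\frac{1-2\eta}{2/(n-1)+\eta}
\]
atoms, which proves part (a). With $\eta=0$, we also see that the moments of $\mu$ itself require at least $(n-1)/2$ atoms, although every clique marginal has at most three.

\subsection{A tree that evaluates arbitrary functions}\label{ss:gadget}
For part (b), we place on one overlap a uniformly random point of a grid with $2^{sM}$ points. For every subset of that grid, we attach a tree of cliques that computes its indicator function. If $\nu$ has too few atoms, it misses half of the grid, and the tree of the missed set must often return a wrong answer. The trees are designed so that a wrong answer leaves a trace on at least half of the paths to the leaves.

Let $M\geq1$ and $\Sigma=\{-1,1\}^s$. For $\sigma\in\Sigma$, put $g_\sigma(x)=(\sigma+x)/2$. Encode a word $w=w_1\cdots w_j$ over $\Sigma$ by $\iota(w)=\sum_i2^{-i}w_i\in[-1,1]^s$. The empty word has code $0$, and $\iota(\sigma w)=g_\sigma(\iota(w))$. The codes of distinct words of length $M$ are at least $2^{1-M}$ apart. All distances here are in the maximum norm.

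Let $\F$ be a field of prime order $p\in[2M,4M]$. We use the following \emph{states}: a start state $*$, the states $\clm(j,\gamma)$ for $0\leq j\leq M$ and $\gamma\in\F$, and the states $\tbl(j,T)$ for $1\leq j\leq M$ and $T\in\F^\Sigma$. Identify them with the integers $0,\ldots,A-1$. A point $x\in[-1,1]^s$ and a state $a$ are stored together as
\[
\langle x,a\rangle:=\frac{x+(4a,0,\ldots,0)}{4A}\in[-1,1]^s .
\]
Vectors that store different states are at least $1/(2A)$ apart.

\subsubsection{The tree}
A \emph{rule} is a triple $(a,g,a')$ consisting of two states and a map $g$, which is the identity or one of the $g_\sigma$. A \emph{segment} for a list of rules is a path with one edge labeled by each rule in the list. For $0\leq j\leq M$ and $\varphi:\Sigma^{M-j}\to\F$, we define a rooted tree $\mathcal T(j,\varphi)$ recursively.

If $j=M$, then $\varphi$ is a constant and the tree is a single leaf, with \emph{target} state $\clm(M,\varphi)$. If $j<M$, the tree starts with a \emph{reading segment} for the rules
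\[
\big(\clm(j,T_\sigma),\ g_\sigma,\ \tbl(j+1,T)\big),\qquad\sigma\in\Sigma,\ T\in\F^\Sigma .
\]
To its last vertex we attach, for each $z\in\F^\Sigma$, a \emph{hashing segment} for the rules
\[
\big(\tbl(j+1,T),\ \id,\ \clm(j+1,z\cdot T)\big),\qquad T\in\F^\Sigma .
\]
This segment is followed by a copy of $\mathcal T(j+1,\varphi_z)$, where $\varphi_z(w)=\sum_{\sigma}z_\sigma\varphi(\sigma w)$.

The full tree has a root with one branch for each $\varphi:\Sigma^M\to\{0,1\}\subseteq\F$. The branch consists of a segment for the rules $(*,\id,\clm(0,1))$ and $(*,\id,\clm(0,0))$, in this order, followed by a copy of $\mathcal T(0,\varphi)$. All paths from the root to a leaf have the same number $\Lambda$ of edges, and
\begin{equation}\label{e:sizes}
A,\ \Lambda\leq CM^{2^s+1}.
\end{equation}

\subsubsection{The cliques}
Give each vertex a block of $s$ variables. Consider an edge with rule $(a,g,a')$, leading from a block $\xi$ to a block $\xi'$. Its clique consists of $\xi$, $\xi'$ and private variables $x\in[-1,1]^s$, $b\in[-1,1]$ and $u\in[-1,1]^{6s}$. It has $9s+1$ elements. Two cliques share at most one block. Listing the edges by distance from the root gives \eqref{e:rip}, and each nonempty overlap is a block, so $\ell=1$.

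The edge should behave in one of two ways:
\begin{equation}\label{e:modes}
\text{\emph{idle:}}\quad\xi'=\xi,
\qquad\qquad
\text{\emph{fire:}}\quad\xi=\langle g(x),a\rangle\ \text{ and }\ \xi'=\langle x,a'\rangle .
\end{equation}
Write each of these $3s$ scalar equations as $L=0$, where $L$ is the difference of its two sides. Then $L$ is affine and $|L|\leq2$ on the cube. Let $l_1,\ldots,l_{6s}$ be the functions $1+b\pm L$ for the idle equations and $1-b\pm L$ for the firing equations. The \emph{penalty} of the edge is
\[
\Pi=1-b^2+\sum_{i=1}^{6s}(l_i-2-2u_i)^2 .
\]
If the edge ends in a leaf with target $a''$, we add $\|\xi'-\langle0,a''\rangle\|_2^2$ to $\Pi$. Every penalty is a quadratic polynomial in the variables of one clique, is nonnegative on $K$, and has coefficients bounded by $C$.

We say that the edge fires at a point of $K$ if $b>0$, and idles otherwise. If $b=\pm1$ and the corresponding equations in \eqref{e:modes} hold, then all $l_i$ lie in $[0,4]$, so $u$ can be chosen to make the displayed expression vanish. Conversely, suppose $\Pi\leq\delta^2$ with $0<\delta\leq1$. Then $l_i\geq-\delta$ and $1-|b|\leq\delta$, so the corresponding equations hold up to an error $2\delta$.

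\subsubsection{The measure}
Each word $w\in\Sigma^M$ gives a point of $K$ at which all penalties vanish. Set the root block to $\langle\iota(w),*\rangle$, and let exactly one edge fire in each segment, so that the root of every subtree $\mathcal T(j,\varphi)$ carries
\[
\big\langle\iota(w_{j+1}\cdots w_M),\ \clm(j,\varphi(w_{j+1}\cdots w_M))\big\rangle .
\]
For $j=0$ this determines which initial edge fires. In the reading segment of $\mathcal T(j,\varphi)$, fire the rule with $\sigma=w_{j+1}$ and $T=(\varphi(\tau w_{j+2}\cdots w_M))_{\tau\in\Sigma}$. In each hashing segment that follows, fire the rule with the same $T$. This works because $z\cdot T=\varphi_z(w_{j+2}\cdots w_M)$. Let $\mu$ be the law of the resulting point when $w$ is uniformly distributed.

\subsection{Counting atoms at the root}
\begin{lemma}\label{l:sound}
If the marginal of $\nu$ on the root block has at most $2^{sM-1}$ atoms, then $\eta\geq c\,4^{-M}A^{-2}\Lambda^{-3}$.
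\end{lemma}

\begin{proof}
Assign to each atom of the root marginal a word $w\in\Sigma^M$ for which $\langle\iota(w),*\rangle$ is nearest to it. Let $\varphi$ equal $0$ on the assigned words and $1$ on the others. We use only the branch of $\varphi$. Let $b$ be the variable of its first edge. At least half of the words have $\varphi=1$, so $\int b\,d\mu\geq0$, while $\int b^2d\mu=1$. Since $b+b^2\leq2\cdot\mathbf 1[b>0]$ on $[-1,1]$,
\begin{equation}\label{e:fires}
\nu(b>0)\geq\tfrac12-\eta\geq\tfrac14 .
\end{equation}

Fix an atom of $\nu$ with $b>0$. Let $\xi_0$ be its root block and $w$ the assigned word, so $\varphi(w)=0$. Put $\delta=2^{-M}/(40A\Lambda)$. Call a path from the root to a leaf of our branch \emph{accurate} if all its penalties are at most $\delta^2$ at this atom. We claim that at most half of the paths are accurate.

Consider an accurate path. Let its firing edges have rules $(a_i,g_i,a_i')$ and private points $x_i$, for $i=0,\ldots,N$ in order. The first of them is the first edge of the branch. Let $a''$ be the target of the leaf. Consider the distances within the pairs
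\[
\big(\xi_0,\langle x_0,*\rangle\big),\qquad
\big(\langle x_{i-1},a'_{i-1}\rangle,\langle g_i(x_i),a_i\rangle\big)\ \ (1\leq i\leq N),\qquad
\big(\langle x_N,a_N'\rangle,\langle0,a''\rangle\big).
\]
Each edge contributes at most $4\delta$ to their sum, and the leaf at most $\delta$. The sum is thus at most $5\Lambda\delta=2^{-M}/(8A)$. This is less than $1/(2A)$, so $a'_{i-1}=a_i$ for all $i$ and $a_N'=a''$. The states form consecutive layers $*$, $\clm(0,\cdot)$, $\tbl(1,\cdot)$, $\clm(1,\cdot)$, and so on, and the rules of each segment lead from one layer to the next. Hence exactly one edge fires in each segment.

Let $\sigma_1,\ldots,\sigma_M$ be the letters of the fired reading rules. Then $g_1\circ\cdots\circ g_N(0)=\iota(\sigma_1\cdots\sigma_M)$. All maps $g_i$ are $1$-Lipschitz, so $\xi_0$ is within $2^{-M}/(8A)$ of $\langle\iota(\sigma_1\cdots\sigma_M),*\rangle$. The vectors $\langle\iota(w'),*\rangle$ with $w'\in\Sigma^M$ are at least $2^{-M}/(2A)$ apart. Therefore $\sigma_1\cdots\sigma_M=w$ on every accurate path.

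Now choose a path at random, through independent uniform choices $z^1,\ldots,z^M\in\F^\Sigma$ of its hashing segments. Set $\varphi^0=\varphi$ and $\varphi^j=(\varphi^{j-1})_{z^j}$. Let $T^j$ be the table of the rule fired in the $j$-th reading segment if there is exactly one such rule, and let $T^j=0$ otherwise. Let
\[
\hat T^j=\big(\varphi^{j-1}(\tau w_{j+1}\cdots w_M)\big)_{\tau\in\Sigma}.
\]
Both tables are determined by $z^1,\ldots,z^{j-1}$. So the event
\begin{equation}\label{e:collision}
T^j\neq\hat T^j\quad\text{and}\quad z^j\cdot T^j=z^j\cdot\hat T^j
\end{equation}
has probability at most $1/p$ for each $j$.

Suppose the path is accurate and \eqref{e:collision} occurs for no $j$. Let $\clm(j,\gamma_j)$ be the claim states it visits. We show that $\gamma_j\neq\varphi^j(w_{j+1}\cdots w_M)$ for all $j$. For $j=0$ this holds because $\gamma_0=1$ and $\varphi(w)=0$. If it holds for $j-1$, then $T^j$ and $\hat T^j$ differ in the entry $w_j$, so
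\[
\gamma_j=z^j\cdot T^j\neq z^j\cdot\hat T^j=\varphi^j(w_{j+1}\cdots w_M).
\]
For $j=M$ this contradicts $a_N'=a''$. The probability of an accurate path is therefore at most $M/p\leq\frac12$, as claimed.

It follows that, at every atom with $b>0$, the expected sum of the penalties along a random path is at least $\delta^2/2$. On the other hand, each penalty has $\mu$-integral zero, so its $\nu$-integral is at most $C\eta$. Integrating and using \eqref{e:fires} gives $\delta^2/8\leq C\Lambda\eta$, which is the assertion.
\end{proof}

By Lemma~\ref{l:sound} and \eqref{e:sizes}, the root marginal of $\nu$ has more than $2^{sM-1}$ atoms whenever $\eta<c\,4^{-M}M^{-5(2^s+1)}$. For small $\varepsilon$, take the largest $M$ satisfying this inequality. Then $M\leq C\log(1/\varepsilon)$ and $4^M\geq c\,\varepsilon^{-1}\log^{-C}(1/\varepsilon)$. Hence the root marginal of every atomic representing measure for $\vec y$ has at least $Q$ atoms. In particular, $r(\vec y)\geq Q$.

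Finally, let $\tilde{\vec y}$ be a flat extension of $\vec y$ of order $\omega$, and let $\nu$ represent it, as provided by \cite[Theorem~1.1]{FF}. The root block $S$ is an overlap. By \eqref{e:flat}, every polynomial in $\vec x_S$ of degree $\omega$ agrees on the atoms of $\nu$ with one of degree at most $\omega-1$. By induction, so does every polynomial in $\vec x_S$. The root marginal therefore has exactly $\rank\mommat_S^{\omega-1}(\tilde{\vec y})\leq\omega^s$ atoms. This rank is at least $Q$, so $\omega\geq Q^{1/s}$. Theorem~\ref{t:lower} follows.

\section{Examples}
Two examples show that the structural hypotheses of Theorem~\ref{t:atoms} cannot simply be removed.

\subsection{A cover without the running intersection property}
Let $d\geq2$. Take variables $x_1,\ldots,x_N$ and $u_{ij}$ for $i<j$, with cliques $\{x_i,u_{ij}\}$ and $\{x_j,u_{ij}\}$. The cliques have two elements and meet in at most one.

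The vector $\bar{\vec y}$ still has a margin $c$ independent of $N$. Indeed, let $\vec z$ be close to $\bar{\vec y}$, and define $P_\alpha$ and $e_\alpha$ as in Lemma~\ref{l:local}. If $B$ is a clique or a singleton, then $\pi_B=\sum_{\supp\alpha\subseteq B}e_\alpha P_\alpha$ is a probability density, relative to the uniform measure, with values in $[0.9,1.1]$. These densities have the moments prescribed by $\vec z$ and have consistent marginals. Sample the $x_i$ independently with densities $\pi_{\{x_i\}}$. Then sample each $u=u_{ij}$ with the positive conditional density
\[
\frac{\pi_{\{x_i,u\}}}{\pi_{\{x_i\}}}+\frac{\pi_{\{x_j,u\}}}{\pi_{\{x_j\}}}-\pi_{\{u\}} .
\]
Averaging over $x_j$ or over $x_i$ shows that the resulting measure represents $\vec z$.

Now let $\vec y'$ be the moment vector of independent uniform signs $x_i$ with $u_{ij}=x_i$. The vector $\vec y=0.99\,\vec y'+0.01\,\bar{\vec y}$ has margin $c/100$. If $\nu$ represents it, then
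\[
\int(x_i-u_{ij})^2d\nu<0.01\qquad\text{and}\qquad\int(x_j-u_{ij})^2d\nu>1.96 .
\]
The functions $x_1,\ldots,x_N$ thus lie in the unit ball of $L^2(\nu)$, at mutual distances greater than one. If $\nu$ has $r$ atoms, this space has dimension $r$, and comparing volumes gives $N\leq3^r$. Hence $r(\vec y)\geq\log_3N$, although the margin is fixed.

\subsection{Constraints that couple the variables}
Take $d=1$ and the cliques $\{i,i+1\}$, which satisfy \eqref{e:rip}. Replace the cube by its subset on which $x_{i+1}=4x_i^3-3x_i$ for all $i$. This is the curve $x_i=\cos(3^i\theta)$, $\theta\in[0,2\pi]$. For any $\vec z\in[-\frac12,\frac12]^n$, the Riesz product
\[
\prod_{i=1}^n\big(1+2z_i\cos(3^i\theta)\big)\frac{d\theta}{2\pi}
\]
is a probability measure under which $x_i$ has mean $z_i$, because balanced ternary expansions are unique. Every vector of first moments in $[-\frac14,\frac14]^n$ therefore has margin $\frac14$ for the moment problem on the curve. Probability measures with $r$ atoms on the curve depend smoothly on $2r-1$ parameters, so almost every such vector requires at least $(n+1)/2$ atoms. Theorem~\ref{t:atoms} thus does not extend to general feasible sets defined by clique constraints, even when these have bounded degree.

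\end{document}
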